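# A Short Proof of the $L_p$ Error Bounds for Density Ratio Estimation with $f$-Divergence Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratio estimation (DRE) is often carried out by minimizing an $f$-divergence loss. Kitazawa (2025) gave upper and lower bounds of order $N^{-1/d}$ on the $L_p$ error of $K$-Lipschitz minimizers of an idealized form of this loss. This study gives a short, self-contained proof of both bounds.

For the upper bound, we observe that such minimizers exist for all $N$ only if the true ratio is itself $K$-Lipschitz. The error is then at most $2K$ times the distance to the sample, and one nearest-neighbor computation finishes the proof. The resulting bound needs no moment of the density ratio, covers $p<d$ instead of $p\le d/2$, and holds both in mean and almost surely.

For the lower bound, a covering argument shows that its bi-Lipschitz hypothesis is never satisfied, so the statement holds vacuously. We also prove a worst-case lower bound, exponential in the Kullback–Leibler (KL) divergence, under a hypothesis that can be satisfied.

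## 1 Introduction

Density ratio estimation is the task of recovering $r=dQ/dP$ from samples of two distributions $P$ and $Q$. Its uses include covariate shift correction (Shimodaira, 2000) and generative modeling (Nowozin et al., 2016). A common method minimizes a loss built from the variational form of an $f$-divergence (Nguyen et al., 2010).

Kitazawa (2025, Theorems 4.5 and 4.8, summarized in Theorem 3.5) bounded the $L_p$ error of Lipschitz estimators from above and below, uniformly in $f$. That proof expands the ratio to second order between a point and its nearest sample point. It then estimates several nearest-neighbor moments weighted by powers of the ratio. The upper estimates use a packing argument and Hölder's inequality, and the lower estimate uses a separate binomial calculation.

The expansion and the weights can both be avoided. A minimizer agrees with $r$ on the sample, and the sample becomes dense. Hence $r$ inherits the Lipschitz constant of the estimator, and only the unweighted distance to the sample remains to be estimated.

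The contributions of this study are the following. (1) We prove a stronger form of the upper bound by this route. (2) We prove the lower bound as stated, by showing that its hypotheses are inconsistent. (3) We show that a positive lower bound cannot hold for all minimizers, and we prove one for the worst minimizer.

**Related Work.** We know of no earlier proof of these bounds other than that of Kitazawa (2025). The idealized loss, its interpolation property, and the comparison with the nearest sample point come from that paper. The Bregman form of the loss appears in Sugiyama et al. (2012).

Controlling recovery errors by the distance to the sample is classical in optimal recovery; see Sukharev (1976) and Krieg and Sonnleitner (2020). The limit in Theorem 4.3 is the known formula for random quantization, which goes back to Zador (see Graf and Luschgy, 2000, Section 9). Cohort (2004) proved a strong law for it under regularity conditions on the measures, and Penrose and Yukich (2009) treat the related nearest-neighbor sums. We prove the version we need directly, adapting the standard covering bound for empty balls (Györfi et al., 2002, Chapter 6) so that it also controls the variance. Proposition 4.4 is an instance of the classical fact that bi-Lipschitz maps preserve dimension. None of these results is assumed below.

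## 2 Preliminaries: Notation, Setup, and the Loss Function

### 2.1 Notation and Setup

**Notation:** We write $|x|$ for the maximum norm on $\mathbb R^d$ and $\lambda$ for Lebesgue measure. The closed ball $B(x,h)$ is a cube of side $2h$. The norm $\|\cdot\|_p$ is that of $L_p(P)$. The symbols $\mathbb E$ and $\Pr$ refer to the sample.

**Setup:** The set $\Omega\subset\mathbb R^d$ is compact. As in Kitazawa (2025), $D=\operatorname{diam}(\Omega)$ is the infimum of the side lengths of cubes that are centered in $\Omega$ and contain $\Omega$. We use only that $\Omega$ lies in a closed cube of side $D$.

The probability measures $P,Q\ll\lambda$ on $\Omega$ are mutually absolutely continuous. Their ratio is $r=dQ/dP=e^{-T}$, where $T:\Omega\to\mathbb R$ is called the energy function. We write $S$ for the support of $P$.

Let $X_1,X_2,\dots$ be i.i.d. from a probability measure $\mu$ equivalent to $P$. Let $m=d\mu/d\lambda$, and put
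$$\rho_N(x)=\min_{i\le N}|x-X_i|.$$

### 2.2 DRE with the $\mu$-Representation Loss

**Definition 2.1 (Loss and minimizers).** Let $f^*$ be the convex conjugate of $f$. For $\phi:\Omega\to(0,\infty)$, set
$$\widetilde{\mathcal L}_N(\phi)=\frac1N\sum_{i=1}^N\Big\{-f'(\phi(X_i))\frac{dQ}{d\mu}(X_i)+f^*\big(f'(\phi(X_i))\big)\frac{dP}{d\mu}(X_i)\Big\}.$$
Let $\mathcal F_N$ be the set of $K$-Lipschitz functions that minimize $\widetilde{\mathcal L}_N$ among all positive functions.

Kitazawa (2025) defines an early-stopped estimator as a minimizer plus a remainder $O_p(N^{-1/2})$. The proof there measures this remainder in $L_p(P)$, and we do the same.

**Definition 2.2 (Early stopping).** A sequence $(\psi_N)$ is *early-stopped* if $\|\psi_N-\phi_N\|_p=O(N^{-1/2})$ for some $\phi_N\in\mathcal F_N$. This bound may be taken almost surely, in $p$-th mean, or in probability.

Estimators are assumed measurable whenever a probability or an expectation is taken.

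## 3 Main Results

**Assumption 3.1 (For the upper bound).** $T$ is $L$-Lipschitz on $\Omega$.

**Assumption 3.2 (For the lower bound).** For some $L>1$ and all $x,y\in\Omega$,
$$L^{-1}|x-y|\le|T(x)-T(y)|\le L|x-y|.$$

**Assumption 3.3 (For the function $f$).** The convex function $f$ is differentiable and strictly convex on $(0,\infty)$.

Assumption 3.3 is weaker than the original conditions on $f$. Either of the first two assumptions makes $r$ bounded, so no moment condition is needed.

We take $\mu=P$, as the original proof does. Appendix C.1 covers other sampling measures, including $(P+Q)/2$, and shows that $\mu$ cannot be arbitrary.

**Theorem 3.4.** Let $d\ge3$ and $\mu=P$, and let $f$ satisfy Assumption 3.3. Suppose that, almost surely, $\phi_N\in\mathcal F_N$ for all $N\ge N_0$.

**(Upper Bound)** Under Assumption 3.1, for $1\le p<d$, almost surely,
$$\limsup_{N\to\infty}N^{1/d}\|r-\phi_N\|_p\ \le\ KD\ \le\ LD\,\|r\|_{2p}+KD.\tag{1}$$
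The same holds with $(\mathbb E\|r-\phi_N\|_p^p)^{1/p}$ in place of $\|r-\phi_N\|_p$.

**(Lower Bound)** Under Assumption 3.2, for $1\le p\le d$,
$$\liminf_{N\to\infty}N^{1/d}\,\mathbb E\|r-\phi_N\|_p\ \ge\ \frac{\|r\|_p}{L}-KD\ \ge\ \frac1L\,e^{\frac{p-1}{p}KL(Q\|P)-1}-KD.\tag{2}$$

**(Early Stopping)** Both bounds hold for early-stopped sequences. The upper bound holds in the same mode as the bound in Definition 2.2.

The original upper bound is the rightmost expression in (1), for $p\le d/2$. The original lower bound is (2).

## 4 Overview of the Derivations

This section derives Theorem 3.4 from four statements, which are proved in Appendix B.

### 4.1 Minimizers of the Loss Function

**Proposition 4.1.** Almost surely, $\phi$ minimizes $\widetilde{\mathcal L}_N$ if and only if $\phi(X_i)=r(X_i)$ for all $i\le N$.

The next observation replaces the Taylor expansion and the weighted moments.

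**Proposition 4.2.** Let $r$ be continuous. Almost surely, if $\mathcal F_N$ is nonempty for infinitely many $N$, then $r$ is $K$-Lipschitz on $S$, and every $\phi\in\mathcal F_N$ satisfies
$$|r-\phi|\le 2K\rho_N\quad\text{on }S.\tag{3}$$

### 4.2 Upper and Lower Bounds for Minimizers

We need one fact about $\rho_N$. Theorem 3.4 uses only the case $\nu=\mu=P$, but the proof is the same in general.

**Theorem 4.3.** Let $\nu\le\mu$ be a measure and let $1\le p<d$. Set $Y_N=N^{p/d}\int\rho_N^p\,d\nu$. Then, almost surely,
$$\lim_{N\to\infty}Y_N=\lim_{N\to\infty}\mathbb EY_N=2^{-p}\,\Gamma(1+p/d)\int m^{-p/d}\,d\nu .$$

**Proof of the upper bound.** Take $\nu=\mu=P$. Then $N^{1/d}\|\rho_N\|_p$ (almost surely) and $N^{1/d}(\mathbb E\|\rho_N\|_p^p)^{1/p}$ both converge to
$$c_p:=\tfrac12\,\Gamma(1+p/d)^{1/p}\,\|m^{-1/d}\|_p>0.$$
We have $\Gamma\le1$ on $[1,2]$, and
$$\|m^{-1/d}\|_p\le\|m^{-1/d}\|_d=\lambda(\{m>0\})^{1/d}\le D.$$
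Thus $c_p\le D/2$, and (3) gives both forms of (1). $\square$

The lower bound follows from a dimension count.

**Proposition 4.4.** If $d\ge2$ and Assumption 3.2 holds, then $\lambda(\Omega)=0$.

**Proof of the lower bound.** Since $P\ll\lambda$ and $P(\Omega)=1$, we have $\lambda(\Omega)>0$. By Proposition 4.4, no pair $(P,Q)$ satisfies the hypotheses. Hence (2) holds vacuously, for every estimator and every sampling measure. $\square$

The next proposition is not needed for Theorem 3.4. It shows what is true once Assumption 3.2 is relaxed to a condition that can be met.

**Proposition 4.5.** Let $\mu=P$ and $1\le p<d$. Suppose that $r$ has Lipschitz constant $K_0\le K$ on $S$. Almost surely, the following hold.

1. Every $\mathcal F_N$ contains a function with zero $L_p$ error.
2. There are $\phi_N\in\mathcal F_N$ with $N^{1/d}\|r-\phi_N\|_p\to(K-K_0)c_p$.
3. Suppose also that $K\ge2K_0$ and that
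$$\limsup_{S\ni y\to x}\frac{|T(y)-T(x)|}{|y-x|}\ge\frac1L\quad\text{for $P$-almost every }x.\tag{4}$$
Then the sequence in part 2 satisfies
$$\lim_{N\to\infty}N^{1/d}\|r-\phi_N\|_p\ \ge\ \frac{c_p}{L}\max\big\{\|r\|_p,\ e^{KL(Q\|P)}\big\}.$$

**Remark 4.6.** For continuous $r$, Proposition 4.2 shows that $K_0\le K$ whenever a sequence of minimizers exists. By part 1, no satisfiable replacement for Assumption 3.2 can then give a positive lower bound for *all* minimizers. Appendix C.2 gives an example in which (4) holds and (2) fails.

### 4.3 Upper and Lower Bounds with Early Stopping

For an early-stopped sequence, the triangle inequality gives
$$N^{1/d}\|r-\psi_N\|_p\le N^{1/d}\|r-\phi_N\|_p+O(N^{1/d-1/2}).$$
Since $d\ge3$, the last term tends to zero in the mode chosen in Definition 2.2. Hence (1) passes to $\psi_N$. In probability, this means that $\Pr(N^{1/d}\|r-\psi_N\|_p>KD+\varepsilon)\to0$ for every $\varepsilon>0$.

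The proof of (2) did not depend on the estimator. This completes the proof of Theorem 3.4. $\square$

## 5 Conclusions

The upper bound of Kitazawa (2025) follows from the pointwise inequality $|r-\phi|\le2K\rho_N$ and one limit for $\rho_N$. Its moment term is unnecessary, because the existence of $K$-Lipschitz minimizers already restricts the ratio. The lower bound holds because its hypotheses are inconsistent, although exponential dependence on the KL divergence survives in a worst-case form.

Like the original formal theorems, these results concern an idealized loss that involves the unknown ratio. We make no claim that a particular training procedure satisfies Definition 2.2.

## References

- P. Cohort. Limit theorems for random normalized distortion. *Annals of Applied Probability*, 14(1):118–143, 2004.
- S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
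- L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- Y. Kitazawa. Bounds on $L_p$ errors in density ratio estimation via $f$-divergence loss functions. *ICLR*, 2025. arXiv:2410.01516.
- D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275, 2020.
- E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.
- X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11):5847–5861, 2010.
- S. Nowozin, B. Cseke, and R. Tomioka. $f$-GAN: Training generative neural samplers using variational divergence minimization. *NeurIPS*, 2016.
- M. D. Penrose and J. E. Yukich. Laws of large numbers and nearest neighbor distances. arXiv:0911.0331, 2009.
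- H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.
- M. Sugiyama, T. Suzuki, and T. Kanamori. Density-ratio matching under the Bregman divergence: a unified framework of density-ratio estimation. *Annals of the Institute of Statistical Mathematics*, 64:1009–1044, 2012.
- A. G. Sukharev. Optimal passive and sequentially optimal algorithms for constructing best approximations for functions satisfying a Lipschitz condition. *Doklady Akademii Nauk SSSR*, 231(4):814–817, 1976.

## A Organization of the Appendix

Appendix B proves the statements of Section 4. Appendix C discusses the formulation of Theorem 3.4 and is not used in its proof.

## B Proofs

**Proof of Proposition 4.1.** Since $f^*(f'(u))=uf'(u)-f(u)$, the $i$-th summand of the loss equals
$$-\frac{dP}{d\mu}(X_i)\,\big\{f(u)+f'(u)\,(r(X_i)-u)\big\},\qquad u=\phi(X_i).$$
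The factor $dP/d\mu(X_i)$ is almost surely positive. By strict convexity, the expression in braces is at most $f(r(X_i))$, with equality exactly when $u=r(X_i)$. $\square$

**Proof of Proposition 4.2.** Almost surely, the points $X_i$ lie in $S$. They are also almost surely dense in $S$, because each rational open ball meeting $S$ has positive $\mu$-measure.

Given $i$ and $j$, choose $N\ge i,j$ with $\mathcal F_N\ne\emptyset$. Proposition 4.1 gives $|r(X_i)-r(X_j)|\le K|X_i-X_j|$. By continuity, $r$ is $K$-Lipschitz on $S$. For any $N$ and $\phi\in\mathcal F_N$, the function $r-\phi$ is therefore $2K$-Lipschitz on $S$ and vanishes at $X_1,\dots,X_N$. This gives (3). $\square$

**Proof of Theorem 4.3.** For $t>0$, put
$$h=tN^{-1/d},\qquad b(x)=\mu(B(x,h)),\qquad A_x=\{\rho_N(x)>h\},\qquad G_N(t)=\int\mathbf 1_{A_x}\,d\nu(x).$$
Then
$$Y_N=\int_0^\infty G_N(t)\,d(t^p),\qquad \Pr(A_x)=(1-b(x))^N\le e^{-Nb(x)}.$$
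Since $G_N(t)=0$ when $h\ge D$, we need bounds only for $h<D$.

Define a measure $\sigma$ by $d\sigma=e^{-Nb/2}\,d\nu$. A cube $C$ of side $h$ lies in $B(x,h)$ for each $x\in C$. Hence
$$\sigma(C)\le\mu(C)\,e^{-N\mu(C)/2}\le 1/N.$$
The set $\Omega$ is covered by at most $(2D/h)^d$ such cubes, and $B(x,2h)$ is covered by $4^d$ of them. Therefore
$$\sigma(\Omega)\le g(t):=\min\{1,(2D/t)^d\},\qquad \sigma(B(x,2h))\le 4^d/N.\tag{5}$$
Since $p<d$, we have $\int_0^\infty g(t)\,d(t^p)<\infty$.

*The mean.* By (5), $\mathbb EG_N(t)\le g(t)$. By the Lebesgue differentiation theorem, $Nb(x)\to(2t)^dm(x)$ for almost every $x$. Dominated convergence, first in $x$ and then in $t$, gives
$$\mathbb EY_N\to\int_0^\infty\!\!\int e^{-(2t)^dm(x)}\,d\nu(x)\,d(t^p)=2^{-p}\,\Gamma(1+p/d)\int m^{-p/d}\,d\nu .$$
This already suffices for the mean form of (1).

*Almost sure convergence.* If $|x-y|>2h$, the balls $B(x,h)$ and $B(y,h)$ are disjoint, so
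$$\Pr(A_x\cap A_y)=(1-b(x)-b(y))^N\le\Pr(A_x)\Pr(A_y).$$
For the remaining pairs, Cauchy–Schwarz gives $\Pr(A_x\cap A_y)\le e^{-Nb(x)/2}e^{-Nb(y)/2}$. Integrating the covariances and using (5), we obtain
$$\operatorname{Var}G_N(t)\le\int\sigma(B(x,2h))\,d\sigma(x)\le 4^dg(t)/N.$$
Cauchy–Schwarz on the interval $0<t<DN^{1/d}$ now yields
$$\operatorname{Var}Y_N\le D^pN^{p/d}\int_0^\infty\operatorname{Var}G_N(t)\,d(t^p)=O(N^{p/d-1}).$$
Choose an integer $j$ with $j(1-p/d)>1$. By Chebyshev's inequality and the Borel–Cantelli lemma, $Y_N-\mathbb EY_N\to0$ almost surely along $N=k^j$. Since $\int\rho_N^p\,d\nu$ is nonincreasing in $N$ and $(k+1)^j/k^j\to1$, the whole sequence $Y_N$ has the same limit. $\square$

**Proof of Proposition 4.4.** The set $T(\Omega)$ lies in an interval of length $LD$. Cut this interval into $n$ equal pieces. The preimage of each piece has maximum-norm diameter at most $L^2D/n$, so it lies in a cube of that side. Hence $\lambda(\Omega)\le n(L^2D/n)^d$, which tends to zero as $n\to\infty$. $\square$

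**Proof of Proposition 4.5.** Following McShane (1934), put
$$\bar r(x)=\min_{y\in S}\{r(y)+K_0|x-y|\}.$$
This function is positive and $K_0$-Lipschitz, and it equals $r$ on $S$. By Proposition 4.1, both $\bar r$ and $\phi_N=\bar r+(K-K_0)\rho_N$ belong to $\mathcal F_N$. Their errors are $0$ and $(K-K_0)\|\rho_N\|_p$. Together with Theorem 4.3, this proves parts 1 and 2.

As $y\to x$ in $S$, we have $|r(y)-r(x)|=(r(x)+o(1))\,|T(y)-T(x)|$. Thus (4) gives $K_0\ge r(x)/L$ for $P$-almost every $x$, and so
$$K-K_0\ge K_0\ge\|r\|_\infty/L.$$
Part 3 follows, since $\|r\|_p\le\|r\|_\infty$ and $KL(Q\|P)=\int\log r\,dQ\le\log\|r\|_\infty$. $\square$

## C Further Discussions

### C.1 Other Sampling Measures

The original upper bound $LD\|r\|_{2p}+KD$, for $p\le d/2$, remains valid whenever $\mu\ge2^{-d}P$. This includes $\mu=(P+Q)/2$.

To see this, compare $x$ with its nearest sample point. Under Assumption 3.1, there is a constant $C$ independent of $N$ such that
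$$|r-\phi_N|\le K\rho_N+r\,(e^{L\rho_N}-1)\le(K+Lr)\rho_N+C\rho_N^{3/2}.$$
By Theorem 4.3 with exponent $3p/2<d$ and $\nu=2^{-d}P$, the last term has $L_p$ norm $O(N^{-3/(2d)})$. For the first term, take $\nu$ to be a small multiple of $(K+Lr)^pP$. Almost surely and in the mean form, we obtain
$$\limsup_{N\to\infty}N^{1/d}\|r-\phi_N\|_p\le\tfrac12\|(K+Lr)m^{-1/d}\|_p\le\tfrac12\,(K+L\|r\|_{2p})\,\|m^{-1/d}\|_d.$$
The last norm is at most $2D$, because $\int m^{-1}dP\le2^d\lambda(\Omega)$. Section 4.3 then applies unchanged.

Some restriction on $\mu$ is necessary. Let $P=Q$ be uniform on $[0,1]^d$. Let $m=\varepsilon$ on one half of the cube and $m=2-\varepsilon$ on the other. Then $\phi_N=1+K\rho_N$ belongs to $\mathcal F_N$. By Theorem 4.3 with $\nu=\varepsilon P$, its rescaled error has a limit of order $K\varepsilon^{-1/d}$. This exceeds $L+K$ when $\varepsilon$ is small.

### C.2 The Lower Bound under a Local Hypothesis

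Let $P$ be uniform on $[0,1/4]^d$, and let $r(x)=ae^{x_1}$, where $a<1$ is the normalizing constant. Take $L=2$ and $K=e^{1/4}$. The energy function is $L$-Lipschitz and satisfies (4), and $\phi_N=r$ belongs to $\mathcal F_N$. Its error is zero, whereas
$$\|r\|_p/L-KD\ \ge\ \tfrac12-\tfrac14e^{1/4}>0.$$
Thus (2) becomes false when the lower inequality in Assumption 3.2 is replaced by its local form (4).

### C.3 The Early Stopping Remainder

Two weaker readings of Definition 2.2 would make the upper bound false. In both examples, $P=Q=\mu$ is uniform on $[0,1]^d$.

First, it is not enough for the remainder to be $O(N^{-1/2})$ in $\mu$-measure as a function of $x$. The function $\psi_N(x)=1+K(1/\log N-|x|)_+$ equals $r$ outside a set whose measure tends to zero. Its error is nevertheless of order $(\log N)^{-1-d/p}$.

Second, it is not enough for the excess loss to be $O(N^{-1/2})$. For $d=3$ and $f(u)=(u-1)^2$, the constant $\psi_N=1+N^{-1/4}$ has excess loss $N^{-1/2}$. Its error is $N^{-1/4}$, which is not $O(N^{-1/3})$. Theorem 4.7 of Kitazawa (2025) motivates the definition of early stopping by asserting that these two $N^{-1/2}$ conditions, on the excess loss and on the deviation from a minimizer, are equivalent. This example contradicts that assertion, which is used neither in the original proofs of Theorems 4.5 and 4.8 nor here.
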